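\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\qprefix}{Q_{\mathrm{prefix}}}
\newcommand{\qcorr}{Q_{\mathrm{corr}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Mind the Gaps:\\ A Counting Proof of the Price of Online Queries\\
in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun, Steinke, and Ullman proved that the number of queries a differentially
private algorithm can answer changes exponentially with the way the queries
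arrive. On datasets of size $n$:
\begin{itemize}
\item For one family of statistical queries, $2^{\Omega(\sqrt n)}$ queries can
be answered \emph{offline}, but only $O(n^2)$ \emph{online}.
\item For one family of search queries, $2^{\Omega(n)}$ queries can be answered
\emph{online}, but only $O(1)$ when they are chosen \emph{adaptively}.
\end{itemize}
We give short, self-contained proofs of both separations, with no loss in the
parameters. The hard part is the $O(n^2)$ bound. It was originally derived from
the fingerprinting lemma, an analytic statement about coins with a hidden,
continuously distributed bias. Our proof needs neither the lemma nor the hidden
bias. In their place we shuffle the $n$ individuals together with a divider,
count the gaps on each side of it, and add up $n$ linear forms.
\end{abstract}

\section{Introduction}

An algorithm is \emph{differentially private}~\cite{DMNS06} if changing one
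person's data has little effect on the distribution of its output. This limits
how many queries about a dataset it can answer accurately. The limit may depend
on how the queries are presented, and there are three standard possibilities:
\begin{itemize}
\item \emph{Offline:} The algorithm sees the whole list of queries before it
answers any of them.
\item \emph{Online:} The list is fixed beforehand, but each query is revealed
only after the previous one has been answered.
\item \emph{Adaptive:} Each query is selected in light of the earlier answers.
\end{itemize}

Bun, Steinke, and Ullman~\cite{BSU17} showed that each model can be
exponentially harder than the one before it. Later work has compared the models
for threshold queries~\cite{CLNSS24}, for linear queries on very large
datasets~\cite{NTU26,NT26}, and under continual observation~\cite{BGW26}. As far
as we know, the only existing route to the $O(n^2)$ online bound of~\cite{BSU17}
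still passes through some form of their fingerprinting lemma. In this work we
show that an elementary count is enough.

\subsection{Our Results}

We reprove the two main theorems of~\cite{BSU17}. Our principal contribution is
the proof of part~2 of the first one.

\begin{theorem}[Informal; \cite{BSU17}]\label{thm:main1}
For every $n$ there is a family $Q$ of statistical queries on binary strings
such that, on datasets of size $n$ and with error $\pm1/100$,
\begin{enumerate}
\item some differentially private algorithm answers $2^{\Omega(\sqrt n)}$
offline queries from $Q$, while
\item no differentially private algorithm answers $750n^2$ online queries
from $Q$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Informal; \cite{BSU17}]\label{thm:main2}
For every large $n$ there is a family $Q$ of search queries on datasets in
$\pmo^n$ such that
\begin{enumerate}
\item some differentially private algorithm accurately answers $2^{\Omega(n)}$
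online queries from $Q$, while
\item no differentially private algorithm accurately answers $900$ adaptive
queries from $Q$.
\end{enumerate}
\end{theorem}

The formal versions in~\cite{BSU17} are Theorems 3.2, 3.5, 4.1 and 4.2 of that
paper. They are implied, in order, by Theorems~\ref{thm:offline},
\ref{thm:online}, \ref{thm:rr} and~\ref{thm:adaptive} below, which use the same
query families and the same privacy parameters. As in those formal versions,
the families depend on $n$. The only outside result we use is Hoeffding's
inequality. We do not revisit the additional results of~\cite{BSU17} on
threshold queries.

\subsection{Techniques}

\subsubsection*{Offline Versus Online}

We keep the \emph{prefix queries} of~\cite{BSU17}. Think of the dataset as an
$n\times k$ matrix of signs. The $j$th query asks for the mean of column $j$,
and its description gives away the earlier columns but not column $j$. We also
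keep the outline common to tracing arguments~\cite{BS98,Tar03,BUV14,DSSUV15}.
Each row gets a score that measures its correlation with the answers. Privacy
makes each score small, and accuracy makes the total large.

The work has always been in showing that the total is large. In~\cite{BSU17},
a column $c$ consists of independent bits with a hidden mean $p$, drawn
uniformly from $[-1,1]$, and the score is built from the differences $c_i-p$.
The fingerprinting lemma bounds the expected total score for an arbitrary
function of the column. Its proof differentiates the expectation of that
function in $p$, integrates by parts, and applies Jensen's inequality. Later
versions~\cite{SU17,PTU23,LT25} extend the lemma and retain the hidden
parameter. The closest precursor of our argument is due to
Narayanan~\cite{Nar23}. Working with Gaussian covariances, he avoids integration
by parts by choosing a conjugate prior and computing the posterior mean of the
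parameter given the whole sample. For coins, this would mean keeping $p$ and
computing a beta posterior.

We drop the parameter and compare each bit with \emph{the other bits in its
column}. To draw a column, line up the $n$ individuals and a divider in random
order, and give $+1$ to those on the left and $-1$ to those on the right.
Counting the gaps where individual $i$ could stand shows that
\[
r_i=c_i-\frac{1}{n+1}\sum_{\ell\ne i}c_\ell
\]
has mean zero given the other bits. This is the property that the privacy half
of the argument needs. For the accuracy half, we add:
\[
\sum_{i=1}^n r_i=\frac{2}{n+1}\sum_{i=1}^n c_i .
\]
For every column, the sum is a fixed multiple of the true answer. An accurate
answer is plainly correlated with the true answer, so there is no lemma left to
prove. We also do without the row identifiers used in~\cite{BSU17}.

The ingredients are classical. Our columns have the same law as those
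of~\cite{BSU17}, by Bayes's billiard-table argument, and the gap count is
Laplace's rule of succession. Columns formed by cutting a random ordering appear
in the code of Boneh and Shaw~\cite{BS98}, where one ordering serves for all
columns. \v{S}kori\'c~\cite{Sko15} used column tallies in scores for traitor
tracing.

We claim no novelty for the offline algorithm. It combines the universe
reduction of~\cite{BSU17} with the mechanism of Blum, Ligett, and
Roth~\cite{BLR08}, an instance of the exponential mechanism~\cite{MT07}. We
include its analysis so that nothing is left to a citation.

\subsubsection*{Online Versus Adaptive}

Here the queries, the use of randomized response~\cite{War65}, and the
majority-vote attack all come from~\cite{BSU17}. The attack is analyzed there,
and again in~\cite{BGW26}, through a reconstruction lemma that tracks the
correlations among the answers and applies Chebyshev's inequality. We subtract
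the common signal from the answers first. The remainders are nearly orthogonal
by the definition of the queries, and expanding one square replaces the lemma.

\section{Preliminaries}

\subsection{Datasets and Privacy}

A \emph{dataset} is a tuple $x=(x_1,\dots,x_n)$ of \emph{rows} from a universe
$X$. Two datasets are \emph{adjacent} if they agree outside one row.

\begin{definition}[\cite{DMNS06}]
A randomized algorithm $M$ is \emph{$(\eps,\delta)$-differentially private} if
$\Prob[M(x)\in R]\le e^{\eps}\,\Prob[M(x')\in R]+\delta$ for all adjacent
$x,x'$ and all events $R$.
\end{definition}

We use Hoeffding's inequality~\cite{Hoe63} in the following form. The average of
$m$ independent $\pmo$-valued random variables differs from its expectation by
more than $\gamma$ with probability at most $2e^{-\gamma^2m/2}$.

\subsection{Queries and Models}

A \emph{statistical query} is a function $q:X\to\pmo$, and its value on a
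dataset is $q(x)=\frac1n\sum_i q(x_i)$. The \emph{error} of an answer $a$ is
$|a-q(x)|$. Rescaling to $\{0,1\}$-valued queries halves all errors. A
\emph{search query} specifies, for each dataset, which outputs count as
\emph{accurate}.

An \emph{offline} algorithm computes answers $a^1,\dots,a^k$ from $x$, the
queries $q_1,\dots,q_k$, and its coins. An \emph{online} algorithm must compute
$a^j$ from $x$, the queries $q_1,\dots,q_j$, and its coins. In both models, the
algorithm is $(\eps,\delta)$-differentially private if the map
$x\mapsto(a^1,\dots,a^k)$ is so for every fixed query sequence. It is
\emph{$(\alpha,\beta)$-accurate} if, for every dataset and every query sequence,
all errors are at most $\alpha$ with probability at least $1-\beta$. For search
queries, we say that it has \emph{failure probability $\beta$} if, for every
dataset and every query sequence, all answers are accurate with probability at
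least $1-\beta$. (This is called $\beta$-accuracy in~\cite{BSU17}.)

In the \emph{adaptive} model, an online algorithm must meet these requirements
against every rule for choosing $q_j$ from $a^1,\dots,a^{j-1}$.

\section{Separating Offline from Online Queries}

Let $X=\pmo^*$ be the set of finite strings of signs.

\begin{definition}[\cite{BSU17}]
For a finite set $S\subset X$, the \emph{prefix query} $q_S$ equals $+1$ on
strings that have a prefix in $S$, and $-1$ on all other strings. Let
$\qprefix^B=\{q_S:|S|\le B\}$.
\end{definition}

Theorem~\ref{thm:main1} follows from the next two theorems with $Q=\qprefix^n$.

\subsection{An Algorithm for Offline Prefix Queries}

\begin{theorem}[Offline Upper Bound]\label{thm:offline}
Let $\alpha,\beta,\eps\in(0,1)$, let $k,B\ge1$ be integers, and put
$m=\lceil 8\ln(4k)/\alpha^2\rceil$. If
\[
n\ \ge\ \frac{8}{\alpha\eps}\Bigl(m\ln(kB+1)+\ln(1/\beta)\Bigr),
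\]
then some $(\eps,0)$-differentially private algorithm on $X^n$ is
$(\alpha,\beta)$-accurate for $k$ offline queries from $\qprefix^B$.
\end{theorem}

For $\beta=1/100$, the right-hand side is $O(\log(2k)\log(2kB)/\alpha^3\eps)$.
So we may take
\[
k=\min\Bigl\{2^{\Omega(\sqrt{\alpha^3\eps n})},\
2^{\Omega(\alpha^3\eps n/\log B)}\Bigr\}.
\]

\begin{proof}
Given queries $q_j=q_{S_j}$, let $U$ consist of $S_1\cup\dots\cup S_k$ and the
empty string, so that $|U|\le kB+1$. For $z\in U^m$, let
$\err(z)=\max_j|q_j(z)-q_j(x)|$. The algorithm samples $z\in U^m$ with
probability proportional to the weight $\exp(-\eps n\cdot\err(z)/4)$, and
outputs $q_1(z),\dots,q_k(z)$.

Changing one row of $x$ moves $\err(z)$ by at most $2/n$. Each weight, and hence
the total weight, changes by a factor of at most $e^{\eps/2}$. This proves
privacy.

For accuracy, draw $m$ rows of $x$ independently and uniformly. By Hoeffding's
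inequality, the sample matches $x$ to within $\alpha/2$ on all $k$ queries,
except with probability $2ke^{-\alpha^2m/8}\le1/2$. Take a sample that does, and
replace each of its rows by its longest prefix in $U$. The row keeps the same
prefixes in $U$, so no query value changes. Thus some $z^*\in U^m$ has
$\err(z^*)\le\alpha/2$. Comparing weights with that of $z^*$ gives
\[
\Prob[\err(z)>\alpha]\le(kB+1)^m e^{-\alpha\eps n/8}\le\beta.\qedhere
\]
\end{proof}

\subsection{A Counting Lower Bound for Online Prefix Queries}

\begin{theorem}[Online Lower Bound]\label{thm:online}
Let $n\ge1$ and $k\ge750n^2$. No $(1,\frac1{30n})$-differentially private
algorithm on $X^n$ is $(\frac1{20},\frac1{20})$-accurate for $k$ online queries
from $\qprefix^n$.
\end{theorem}

\begin{proof}
Suppose that $M$ is such an algorithm. We may clip its answers to $[-1,1]$. Its
guarantees hold for every dataset and every query sequence, so we may draw the
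two together, independently of its coins.

\medskip\noindent\textbf{The dataset.}
For each $j\in[k]$ independently, arrange $1,\dots,n$ and a divider in uniformly
random order. Set $x_i^j=+1$ if $i$ is left of the divider, and $x_i^j=-1$
otherwise. Row $i$ is the string $x_i=(x_i^1,\dots,x_i^k)$. The divider's
position is uniform, so the column mean $\mu^j=\frac1n\sum_i x_i^j$ is uniform
on $n+1$ equally spaced points from $-1$ to $1$. Hence
$\E[(\mu^j)^2]=\frac{n+2}{3n}\ge\frac13$.

\medskip\noindent\textbf{The queries.}
Let $q_j=q_{S_j}\in\qprefix^n$, where
\[
S_j=\bigl\{(x_i^1,\dots,x_i^{j-1},+1):i\in[n]\bigr\}.
\]
If $x_i^j=+1$, then $x_i$ has a prefix in $S_j$. If $x_i^j=-1$, it has none,
because every string in $S_j$ has $+1$ in position $j$. So $q_j(x)=\mu^j$,
although the query $q_j$ is determined by the columns before $j$.

\medskip\noindent\textbf{The scores.}
Let $a^1,\dots,a^k$ be the answers of $M$ on $x$. Define
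\[
r_i^j=x_i^j-\frac1{n+1}\sum_{\ell\ne i}x_\ell^j\ \in[-2,2]
\qquad\text{and}\qquad
Z_i=\sum_{j=1}^k a^jr_i^j .
\]

\begin{claim}\label{clm:gaps}
Conditioned on all entries of $x$ other than $x_i^j$, the variable $r_i^j$ has
mean $0$ and variance at most $1$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:gaps}]
The other columns are independent of column $j$. Delete $i$ from the $j$th
ordering and condition on what remains, say $u$ individuals left of the divider
and $v$ right of it. Then $i$ is equally likely to belong in each of the $n+1$
gaps, counting the two ends. Of these, $u+1$ are left of the divider and $v+1$
are right of it. So $x_i^j$ has conditional mean
$\frac{u-v}{n+1}=\frac1{n+1}\sum_{\ell\ne i}x_\ell^j$. Being a sign, it has
conditional variance at most $1$.
\end{proof}

\noindent\textbf{Accuracy makes the total score large.}
Summing the definition of $r_i^j$ over $i$ gives
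\[
\sum_{i=1}^n r_i^j=n\mu^j-\frac{n-1}{n+1}\,n\mu^j=\frac{2n}{n+1}\,\mu^j .
\]
By accuracy, $\E|a^j-\mu^j|\le\frac1{20}+\frac2{20}<\frac16$. Since
$a^j\mu^j\ge(\mu^j)^2-|a^j-\mu^j|$, we get $\E[a^j\mu^j]\ge\frac16$. Therefore
\begin{equation}\label{eq:large}
\sum_{i=1}^n\E[Z_i]=\frac{2n}{n+1}\sum_{j=1}^k\E[a^j\mu^j]\ \ge\ \frac k6 .
\end{equation}

\medskip\noindent\textbf{Privacy makes each score small.}
Fix $i$, and let $x'$ be $x$ with row $i$ replaced by the empty string. Let
$b^1,\dots,b^k$ be the answers of $M$ on $x'$ to the \emph{same} queries, and
put $Z_i'=\sum_j b^jr_i^j$.

The entry $x_i^j$ appears neither in $x'$ nor in $q_1,\dots,q_j$. Since $M$ is
online, for $h<j$ the product $b^hr_i^h\,b^j$ is determined by the coins of $M$
and the entries of $x$ other than $x_i^j$. By Claim~\ref{clm:gaps}, the cross
terms of $(Z_i')^2$ have mean zero, and so
\[
\bigl(\E|Z_i'|\bigr)^2\le\E[(Z_i')^2]=\sum_{j=1}^k\E[(b^jr_i^j)^2]\le k .
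\]
Once $x$ is fixed, so are the queries and the numbers $r_i^j$. Privacy then
gives
\[
\Prob\bigl[|Z_i|>t\mid x\bigr]\le
e\cdot\Prob\bigl[|Z_i'|>t\mid x\bigr]+\frac1{30n}.
\]
Both $|Z_i|$ and $|Z_i'|$ are at most $2k$. Integrating over $0\le t\le2k$ and
averaging over $x$ yields
\begin{equation}\label{eq:small}
\E|Z_i|\le e\cdot\E|Z_i'|+\frac{k}{15n}\le e\sqrt k+\frac k{15n}.
\end{equation}

Together, \eqref{eq:large} and~\eqref{eq:small} give $k/6\le en\sqrt k+k/15$.
Hence $k\le100e^2n^2<750n^2$, a contradiction.
\end{proof}

\begin{remark}
The answers $b^1,\dots,b^k$ need not be independent of row $i$, because the
queries gradually reveal it. The proof uses only that $b^j$ is given before
$x_i^j$ is revealed. This is the one step that fails for an offline algorithm.
\end{remark}

\section{Separating Online from Adaptive Queries}

In this section, datasets and answers are both vectors in $\pmo^n$, and
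$\alpha\in(0,1/2)$ is a correlation parameter.

\begin{definition}[\cite{BSU17}]
For $V\subseteq\pmo^n$, an answer $y$ to the \emph{correlated vector query}
$q_V$ is accurate on $x$ if
\[
|\langle y-\alpha x,v\rangle|\le\frac{\alpha^2n}{100}
\qquad\text{for all }v\in V\cup\{x\}.
\]
Let $\qcorr^{n,\alpha,m}=\{q_V:|V|\le m\}$.
\end{definition}

Theorem~\ref{thm:main2} follows from the next two theorems with $\alpha=1/3$ and
$Q=\qcorr^{n,1/3,K}$, where $K=2^{\Omega(n)}$ is the largest $k$ that
Theorem~\ref{thm:rr} allows. For large $n$, this family contains
$\qcorr^{n,1/3,900}$.

\subsection{An Algorithm for Online Correlated Vector Queries}

\begin{theorem}[Online Upper Bound]\label{thm:rr}
If $4k^3\le e^{\alpha^4n/20000}$, then some $(3\alpha,0)$-differentially private
algorithm answers $k$ online queries from $\qcorr^{n,\alpha,k}$ with failure
probability $1/k$.
\end{theorem}

\begin{proof}
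As in~\cite{BSU17}, draw a single $y\in\pmo^n$ with independent coordinates and
$\E[y]=\alpha x$, and return it for every query. Flipping one bit of $x$ changes
the probability of any $y$ by a factor of at most
$\frac{1+\alpha}{1-\alpha}\le e^{3\alpha}$. The accuracy conditions involve at
most $k^2+1$ vectors $v$, all fixed before $y$ is drawn. By Hoeffding's
inequality, the probability that any condition fails is at most
$2(k^2+1)e^{-\alpha^4n/20000}\le1/k$.
\end{proof}

\subsection{A Direct Lower Bound for Adaptive Correlated Vector Queries}

\begin{theorem}[Adaptive Lower Bound]\label{thm:adaptive}
Let $n\ge1$ and $k\ge100/\alpha^2$. No $(1,\frac1{20})$-differentially private
algorithm answers $k$ adaptive queries from $\qcorr^{n,\alpha,k}$ with failure
probability $1/100$.
\end{theorem}

\begin{proof}
Suppose that one does, and run it on a uniformly random $x\in\pmo^n$. In round
$j$, ask $q_V$ with $V=\{y^1,\dots,y^{j-1}\}$ and call the answer $y^j$. Let
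$\hat x$ be the coordinatewise sign of $\sum_jy^j$, with ties going to $+1$.

Put $d^j=y^j-\alpha x$, so that $\|d^j\|_2^2\le(1+\alpha)^2n\le3n$. If all the
answers are accurate, then for $h<j$,
\[
\langle d^j,d^h\rangle=\langle d^j,y^h\rangle-\alpha\langle d^j,x\rangle
\le\frac{\alpha^2n}{50},
\]
and hence
\[
\Bigl\|\sum_{j=1}^k d^j\Bigr\|_2^2\le3kn+\frac{\alpha^2k^2n}{50}
\le(\alpha k)^2\cdot\frac n{20}.
\]
Wherever $\hat x_i\ne x_i$, the $i$th coordinate of
$\sum_jd^j=\sum_jy^j-\alpha kx$ has magnitude at least $\alpha k$. So there are
at most $n/20$ such coordinates. Allowing for failure, some $i$ has
$p:=\Prob[\hat x_i\ne x_i]\le\frac1{20}+\frac1{100}$.

Now apply privacy to $x$ and the dataset with bit $i$ flipped, for the event
that $\hat x_i$ equals the original bit $x_i$. The flipped dataset is also
uniform, and on it this event is an error. Averaging over $x$ gives
$1-p\le ep+\frac1{20}$. Thus $p>\frac14$, a contradiction.
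\end{proof}

\end{document}
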